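# Matching Gradients of Neural Networks by Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transferring a learning trajectory between two neural networks presupposes that their gradients nearly agree once the neurons are relabeled. Chijiwa (2024) supports this premise with a theorem on wide two-layer ReLU networks at random initialization. Its proof replaces the initial output of each network by zero, and then matches neurons on a high-dimensional grid. We show that the matching can be done by sorting one real number per neuron. This gives a short, self-contained proof under weaker assumptions on the data, with rate $N^{-1/4}$ in the width $N$ for every input dimension. We also show that replacing the output by zero is a necessary hypothesis and not a valid approximation: without it, the theorem as printed is false. For the unmodified gradient, the conclusion holds exactly when the scale of the output weights is $o(N^{-1/2})$.

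## 1 Introduction

The hidden neurons of a neural network (NN) can be reordered without changing the function it computes. Two networks that look unrelated in parameter space may therefore be close after a permutation. Entezari et al. (2022) used this to study linear mode connectivity, and Ainsworth et al. (2023) gave practical algorithms for finding such permutations. Chijiwa (2024) applied the idea to training itself, by permuting the updates of one run and reusing them from a different initialization. The main theorem of that paper (Theorem 3.1, detailed as Theorem A.1 there) asserts a positive answer to the following question.

**Gradient matching problem** (informal). *Draw two wide two-layer ReLU networks independently at random. Is there, with high probability, a permutation of neurons that makes their expected gradients arbitrarily close, relative to their lengths?*

The published proof has two stages. It first sets the initial output to zero in the formula for the gradient. It then matches the neurons as points of $\mathbb R^{d+1}$, where $d$ is the input dimension. The second stage needs a grid, a concentration bound over all its cells, a separate treatment of unmatched neurons, and a continuity estimate that converts close weights into close gradients.

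We observe that the weights never need to be close. Apart from a block of bounded norm, the gradient is a list of $N$ independent real numbers, and two such lists can be matched by sorting (Section 3.2). The first stage, on the other hand, cannot be justified. The initial output stays random as $N\to\infty$, and this makes the printed statement false (Section 3.3). We therefore prove the theorem with its zero-output convention made explicit, and then determine when the convention can be dropped.

Our contributions are (1) a proof by sorting of the zero-output statement, for the original initialization and with an explicit rate, (2) a bound for the unmodified gradient, and (3) a proof that the extra term in that bound cannot be removed. Earlier work and the origin of each ingredient are discussed in Appendix C.

## 2 Background

### 2.1 Two-layer networks

Let $\sigma(z)=\max(z,0)$. For $\theta=(w,v)$ with $w_1,\dots,w_N\in\mathbb R^d$ and $v\in\mathbb R^N$, put
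$$f_\theta(x)=\sum_{i=1}^N v_i\,\sigma(w_i\cdot x).$$
With the usual convention $\sigma'(0)=0$, the gradient $\nabla_\theta f_\theta(x)$ has a $v$-block and a $w$-block:
$$\partial_{v_i}f_\theta(x)=\sigma(w_i\cdot x),\qquad \nabla_{w_i}f_\theta(x)=v_i\,x\,\mathbf 1\{w_i\cdot x>0\}.\tag{1}$$

All parameters are drawn independently:
$$w_{ij}\sim U\big[-1/\sqrt d,\,1/\sqrt d\big],\qquad v_i\sim U\big[-\alpha/\sqrt N,\,\alpha/\sqrt N\big],\qquad 0\le\alpha\le1.$$
The Kaiming uniform initialization in Chijiwa (2024) is the case $\alpha=1$. Norms are Euclidean, so $\|w_i\|\le1$ and $\|v\|\le1$. Throughout, $\theta'=(w',v')$ is an independent copy of $\theta$.

The data $(x,y)$ follow a fixed distribution $\mathcal D$ with $\|x\|\le R$ and $|y|\le B$. We set $M=BR$. The symbol $\mathbb E_{\mathcal D}$ averages over the data, while $\mathbb E$ and $\mathbb P$ refer to the initializations.

### 2.2 Permutations and normalized distance

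A permutation $\pi\in S_N$ acts by $\pi\theta'=(w'_{\pi(i)},v'_{\pi(i)})_{i\le N}$. It leaves $f_{\theta'}$ unchanged and permutes the coordinates of the gradient, so it preserves gradient norms. Gradients are compared in the normalized distance
$$\rho(p,q)=\frac{\|p-q\|}{\sqrt{\|p\|\,\|q\|}},$$
which we take to be $\infty$ if $p$ or $q$ is zero.

## 3 Gradient Matching at Initialization

### 3.1 Problem formulation

The expected gradient of the squared loss $\frac12(f_\theta(x)-y)^2$ and its *zero-output version* are
$$g(\theta)=\mathbb E_{\mathcal D}\big[(f_\theta(x)-y)\nabla_\theta f_\theta(x)\big],\qquad g_0(\theta)=\mathbb E_{\mathcal D}\big[-y\,\nabla_\theta f_\theta(x)\big].$$
Chijiwa's theorem is stated for $g$. Its proof substitutes $g_0$ for $g$ at the outset, and all later estimates concern $g_0$. The vector $g_0(\theta)$ also has an exact meaning: it is the expected loss gradient, at $\vartheta=\theta$, of the centered model $f_\vartheta-f_\theta$ (Chizat et al., 2019).

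By (1), the $v_i$-coordinate of $g_0(\theta)$ is $h(w_i)$, where
$$h(u):=-\mathbb E_{\mathcal D}[y\,\sigma(u\cdot x)].$$
Besides boundedness, we need only one condition on the data.

**Assumption (C).** $\kappa:=\big(\mathbb E\,h(w_1)^2\big)^{1/2}>0$.

The original theorem assumes that $\mathcal D$ has a continuous density, and that $|h(w_1)|\ge K>0$ with high probability. We do not need a density. If the inequality holds with any probability $p>0$, then $\kappa^2\ge pK^2$, so (C) follows.

### 3.2 Matching by sorting

Let $\pi_*$ be the *sorting permutation*. For each $k$, it pairs the neuron having the $k$-th smallest value of $h(w_i)$ with the neuron having the $k$-th smallest value of $h(w'_j)$. Ties are broken by index.

**Theorem 3.1** (quantitative form in Theorem A.1). *Assume (C) and let $\alpha\in[0,1]$, the Kaiming value $\alpha=1$ included. For all $\varepsilon,\delta>0$ and all sufficiently large $N$, with probability at least $1-\delta$,*
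$$\rho\big(g_0(\theta),g_0(\pi_*\theta')\big)\le\varepsilon.$$

The proof compares three sizes. The $w$-blocks have norm $O(1)$, the $v$-blocks have norm of order $N^{1/2}$, and the sorted $v$-blocks differ by $O(N^{1/4})$. The last estimate comes from the variance of a binomial random variable.

Unlike the grid permutation, $\pi_*$ depends on $\mathcal D$ and need not bring the weights close. The theorem asks only for a permutation that matches the gradients.

### 3.3 When can the initial output be ignored?

The published proof appeals to Hoeffding's inequality for $f_\theta(x)\approx0$. However, the $v_i$ are independent and centered, and $w_1\cdot x$ is symmetric with variance $\|x\|^2/(3d)$. Hence
$$\mathbb E f_\theta(x)^2=N\cdot\frac{\alpha^2}{3N}\cdot\frac{\|x\|^2}{6d}=\frac{\alpha^2\|x\|^2}{18d},\tag{2}$$
which does not decay with $N$ when $\alpha=1$. This affects the statement as well as the proof.

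**Theorem 3.2** (quantitative form in Theorem B.1). *Assume (C) and let $\alpha=\alpha_N\in[0,1]$. Then*
$$\min_{\pi\in S_N}\rho\big(g(\theta),g(\pi\theta')\big)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\alpha_N\to0.$$
*When $\alpha_N\to0$, the sorting permutation achieves this convergence.*

So the printed statement, which concerns $g$ at $\alpha=1$, fails for every distribution satisfying its hypotheses. Such distributions exist. Take $x$ and $y$ independent with continuous, compactly supported densities, with the density of $x$ positive near the origin and $\mathbb E_{\mathcal D}\,y\ne0$. Then $h(u)\neq0$ for all $u\ne0$, so $\mathbb P(|h(w_1)|\ge K)\to1$ as $K\downarrow0$.

An approximate version does survive for $g$ at $\alpha=1$. By Theorem B.1(i), at any fixed confidence level the distance is small for large $N$ provided $R^2/(\kappa\sqrt d)$ is small. This happens, for instance, when the labels are multiplied by a large constant.

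## 4 Conclusion

Gradient matching at initialization is a one-dimensional problem once the initial output is removed, and sorting solves it. The output can be removed by centering the model or by shrinking the output weights. If it is kept at the Kaiming scale, it leaves a mismatch that does not vanish with width under any permutation. These results concern only the theorem at initialization, and do not contradict the experiments of Chijiwa (2024).

## References

- S. K. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.
- S. Bobkov, M. Ledoux. *One-dimensional empirical measures, order statistics, and Kantorovich transport distances.* Memoirs of the AMS 261, no. 1259, 2019.
- G. Chen, Y. Li, Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626, 2024.
- D. Chijiwa. Transferring learning trajectories of neural networks. ICLR, 2024. arXiv:2305.14122.
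- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022. arXiv:2110.06296.
- D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024. arXiv:2310.19103.
- R. M. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.
- Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. arXiv:1905.07777, 2019.

## Appendix A. Proof of Theorem 3.1

**Theorem A.1.** *Assume (C). For all $N\ge1$, $\alpha\in[0,1]$ and $\varepsilon\in(0,1]$,*
$$\mathbb P\Big(\rho\big(g_0(\theta),g_0(\pi_*\theta')\big)>\varepsilon\Big)\le\frac{22M^2}{\kappa^2\varepsilon^2\sqrt N}.$$

**Proof.** The numbers $a_i=h(w_i)$ and $b_i=h(w'_i)$ are i.i.d. and lie in $[-M,M]$. We bound the numerator and the denominator of $\rho$ separately.

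*Claim (1):* $\mathbb E\|g_0(\theta)-g_0(\pi_*\theta')\|^2\le7M^2\sqrt N$.

*Claim (2):* $\mathbb P\big(\|g_0(\theta)\|^2<\kappa^2N/2\big)\le4M^2/(\kappa^2N)$, and likewise for $\pi_*\theta'$.

*Proof of Claim (1).* By (1), the $w$-block of $g_0(\theta)$ has norm at most $M\|v\|\le M$, and the same holds for $\pi_*\theta'$. Since $|a_i-b_j|\le2M$,
$$\|g_0(\theta)-g_0(\pi_*\theta')\|^2\le4M^2+2M\sum_i|a_i-b_{\pi_*(i)}|.$$
By Lemma A.2 below, the expectation is at most $4M^2+2M^2\sqrt{2N}\le7M^2\sqrt N$.

*Proof of Claim (2).* We have $\|g_0(\theta)\|^2\ge\sum_ia_i^2$. This sum has mean $\kappa^2N$ and variance at most $N\,\mathbb Ea_1^4\le NM^2\kappa^2$, so Chebyshev's inequality gives the bound. For the second network, use $\|g_0(\pi_*\theta')\|=\|g_0(\theta')\|$.

If $\rho>\varepsilon$, then either one of the two squared norms is below $\kappa^2N/2$, or the squared numerator exceeds $\varepsilon^2\kappa^2N/2$. By the claims and Markov's inequality, this has probability at most
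$$\frac{8M^2}{\kappa^2N}+\frac{14M^2}{\kappa^2\varepsilon^2\sqrt N}\le\frac{22M^2}{\kappa^2\varepsilon^2\sqrt N}.\qquad\square$$

**Lemma A.2** (classical). *Let $a_1,\dots,a_N,b_1,\dots,b_N$ be i.i.d. in $[-M,M]$, and let $\pi_*$ pair the two lists in increasing order. Then $\mathbb E\sum_i|a_i-b_{\pi_*(i)}|\le M\sqrt{2N}$.*

**Proof.** Let $n_t$ and $n'_t$ be the sizes of the sets $\{i:a_i\le t\}$ and $\{i:b_{\pi_*(i)}\le t\}$. Both sets are initial segments of the same ordering of the indices, so one contains the other. Therefore
$$\sum_i|a_i-b_{\pi_*(i)}|=\int_{-M}^M\sum_i\big|\mathbf 1\{a_i\le t\}-\mathbf 1\{b_{\pi_*(i)}\le t\}\big|\,dt=\int_{-M}^M|n_t-n'_t|\,dt.$$
The count $n'_t$ equals $\#\{j:b_j\le t\}$. Thus $n_t$ and $n'_t$ are independent binomial variables with equal means and variances at most $N/4$. It follows that $\mathbb E|n_t-n'_t|\le\sqrt{N/2}$, and integrating over $t$ proves the lemma. $\square$

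## Appendix B. Proof of Theorem 3.2

This appendix restores the initial output. The proof of Theorem 3.1 does not depend on it.

**Theorem B.1.** *Assume (C) and let $\varepsilon\in(0,1]$.*

*(i) For all $N\geq1$ and $\alpha\in[0,1]$,*
$$\mathbb P\Big(\rho\big(g(\theta),g(\pi_*\theta')\big)>\varepsilon\Big)\le\frac1{\kappa^2\varepsilon^2}\left(\frac{120M^2}{\sqrt N}+\frac{15\alpha^2R^4}{d}\right).$$

*(ii) There are constants $C,\tau>0$, depending only on $\mathcal D$, such that if $\alpha_N\to\alpha_\infty>0$, then*
$$\limsup_{N\to\infty}\ \mathbb P\Big(\min_{\pi\in S_N}\rho\big(g(\theta),g(\pi\theta')\big)\le\varepsilon\Big)\le C\varepsilon+\frac{\sqrt\varepsilon}{\alpha_\infty\tau}.$$

Part (i) gives the convergence in Theorem 3.2 when $\alpha_N\to0$. Otherwise some subsequence of $\alpha_N$ has a positive limit, and (ii) along that subsequence, with $\varepsilon$ small, rules out convergence.

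**Proof.** Both parts use the following consequence of (1):
$$\|\nabla_\theta f_\theta(x)\|^2\le R^2(N+\|v\|^2)\le2NR^2.\tag{3}$$

*Proof of (i).* Put $e(\theta)=g(\theta)-g_0(\theta)=\mathbb E_{\mathcal D}[f_\theta\nabla_\theta f_\theta]$. Jensen's inequality, (2) and (3) give $\mathbb E\|e(\theta)\|^2\le N\alpha^2R^4/(9d)$. With $s=\kappa\sqrt N$, consider the inequalities
$$\|g_0(\theta)\|,\|g_0(\theta')\|\ge\frac s{\sqrt2},\qquad\|g_0(\theta)-g_0(\pi_*\theta')\|\le\frac{\varepsilon s}4,\qquad\|e(\theta)\|,\|e(\theta')\|\le\frac{\varepsilon s}8.$$
By Claims (1) and (2) and Markov's inequality, the probability that at least one of them fails is at most
$$\frac{8M^2}{\kappa^2N}+\frac{112M^2}{\kappa^2\varepsilon^2\sqrt N}+\frac{128\,\alpha^2R^4}{9d\,\kappa^2\varepsilon^2},$$
which is within the stated bound. Suppose they all hold. Since $\|e(\pi_*\theta')\|=\|e(\theta')\|$, we get $\|g(\theta)-g(\pi_*\theta')\|\le\varepsilon s/2$. Both gradients have norm at least $s/\sqrt2-s/8\ge s/2$, so $\rho\le\varepsilon$.

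*Proof of (ii).* We exhibit a permutation-invariant statistic of the gradient that stays random. Let $S(\theta)$ be the average of the $N$ coordinates in the $v$-block of $g(\theta)$. By Cauchy–Schwarz,
$$\|g(\theta)-g(\pi\theta')\|\ge\sqrt N\,|S(\theta)-S(\theta')|\qquad\text{for every }\pi\in S_N.\tag{4}$$

Write $m_N(x)=\frac1N\sum_i\sigma(w_i\cdot x)$ and $m(x)=\mathbb E\,\sigma(w_1\cdot x)$, so that $S(\theta)=\mathbb E_{\mathcal D}[(f_\theta-y)m_N]$. Independence gives $\mathbb E(m_N(x)-m(x))^2\le R^2/N$. Also, (2) and $\mathbb Ef_\theta(x)=0$ give
$$\mathbb E\,\mathbb E_{\mathcal D}(f_\theta-y)^2\le R^2+B^2.\tag{5}$$
By Cauchy–Schwarz, replacing $m_N$ with $m$ changes $S(\theta)$ by an error $r_N$ with $\mathbb E|r_N|\le R\sqrt{(R^2+B^2)/N}$. Thus
$$S(\theta)=\sum_iv_i\,q(w_i)-\mathbb E_{\mathcal D}[y\,m(x)]+r_N,\qquad q(u):=\mathbb E_{\mathcal D}[\sigma(u\cdot x)\,m(x)].$$

We have $m(x)>0$ for $x\ne0$, and (C) forces $x\neq0$ with positive probability. Hence $\mathbb E\,q(w_1)=\mathbb E_{\mathcal D}\,m(x)^2>0$, and so $\tau^2:=\frac13\mathbb E\,q(w_1)^2>0$.

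Write $v_i=\alpha_N\xi_i/\sqrt N$ with $\xi_i\sim U[-1,1]$. The variables $\xi_iq(w_i)$ are i.i.d., centered and of variance $\tau^2$. The central limit theorem and the independence of $\theta,\theta'$ now yield
$$S(\theta)-S(\theta')\ \longrightarrow\ Z\sim\mathcal N(0,\,2\alpha_\infty^2\tau^2)\quad\text{in distribution}.$$

Finally, (3) and (5) give $\mathbb E\|g(\theta)\|^2\le CN$ with $C=2R^2(R^2+B^2)$. By Cauchy–Schwarz and Markov's inequality, $\|g(\theta)\|\,\|g(\theta')\|\le N/\varepsilon$ outside an event of probability at most $C\varepsilon$. When this bound holds and some $\pi$ achieves $\rho\le\varepsilon$, inequality (4) forces $|S(\theta)-S(\theta')|\le\sqrt\varepsilon$. The limit superior in (ii) is therefore at most
$$C\varepsilon+\mathbb P(|Z|\le\sqrt\varepsilon)\le C\varepsilon+\frac{\sqrt\varepsilon}{\alpha_\infty\tau},$$
because the density of $Z$ is bounded by $1/(2\alpha_\infty\tau)$. $\square$

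## Appendix C. Related Work

**Matching neurons at initialization.** The closest work is Appendix A of Chijiwa (2024), and we know of no other proof or correction of its theorem. Its grid argument follows Entezari et al. (2022). We keep its division into numerator and denominator, and its use of the $v$-block to bound the denominator. The smallness of the $w$-block is also implicit there. Our step is to conclude that only one scalar per neuron must be matched, which eliminates both its grid lemma and its continuity lemma.

Ferbach et al. (2024) prove linear mode connectivity by matching weight vectors through Wasserstein convergence of empirical measures. That approach could replace the grid. It would, however, import a multidimensional matching theorem, still need continuity in the weights, and give an exponent that deteriorates with $d$.

**Optimal matching on the line.** Lemma A.2 is not new. It is the two-sample form of the standard estimate obtained by writing the 1-Wasserstein distance as the $L^1$ distance between distribution functions; see Bobkov and Ledoux (2019). We proved it above so that no matching result is taken on trust.

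**Nonzero initial output.** The Gaussian limit of a wide network with output weights of size $N^{-1/2}$ goes back to Neal (1996). Zhang et al. (2019) and Chen et al. (2024) study how this random function affects generalization, and subtracting it is a standard device (Chizat et al., 2019). Theorem B.1(ii) shows that the same randomness obstructs gradient matching under every permutation.
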